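# Limits of Equalized Odds Post-Processing under Repeated Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized post-processing can make a score satisfy equalized odds at every threshold in a single query. A recommender system, however, scores the same item many times. We ask whether the number of times an item is selected in $T$ queries can also satisfy equalized odds. We consider two groups, a binary outcome, and items whose score and outcome stay fixed.

For rerankers that randomize afresh among $K$ score bins, exact fairness over $K$ queries makes the output independent of the input for almost every population, and the number $K$ is sharp. For continuous scores, we study rerankers that randomize afresh and are monotone within each group. Suppose the two ROC curves meet only at their endpoints, where they are smooth with finite, strictly ordered slopes. Then the best AUC under exact fairness is $1/2+e^{-\beta T+o(T)}$, where $\beta$ is an explicit ratio of elliptic integrals determined by the four slopes. We also find the sharp exponent for approximate fairness.

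## 1 Introduction

Post-processing is a convenient way to make a deployed ranker fair, because it needs only the model's scores. Nandy et al. [9] extended the equalized odds (*EOdds*) post-processor of Hardt et al. [6] from classifiers to ranking scores. Their Algorithm 2 looks up the bin of an item's score and draws a new bin from a group-specific table. Given the outcome, the new score is independent of the group.

This guarantee concerns one draw, while an item's exposure accumulates over many. In the simulation of [9], each item keeps its underlying relevance and is rescored in about 50 validation queries. To see why this matters, suppose that every qualified item of one group is shown in half of its queries. In the other group, half of the qualified items are always shown and the rest never are. A single query reveals no difference, yet only one group has qualified members who get no exposure.

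We study how far the guarantee of [9] can be extended to cumulative exposure. For two groups, a binary outcome, and scores and outcomes that stay fixed across $T$ queries, we prove three results.

1. **Randomization stops helping.** For continuous scores, the best exactly fair, monotone, freshly randomized rule becomes no better as $T\to\infty$ than deterministic thresholding at a common point of the ROC curves. An explicit inequality also covers non-monotone rules and stored random seeds.
2. **$K$ bins generically support at most $K-1$ queries.** For almost every population, a freshly randomized $K$-bin table that is exactly fair over $K$ queries ignores its input. For $K-1$ queries, informative tables exist on an open set of populations. Monotonicity is not assumed here.
3. **The sharp rate.** Our main result concerns monotone, freshly randomized rules when the ROC curves are separated (Assumption 1). With unfairness at most $\epsilon$, the largest gap between true and false positive rates has order
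$$
\epsilon+\frac1{\sqrt T}\exp\Big(-(1+o(1))\min\big\{\beta T,\ \sqrt{2\beta\ln(1/\epsilon)}\big\}\Big),
$$
where $o(1)\to0$ as the minimum grows. The constant $\beta$ depends only on the likelihood ratios of the highest and lowest scores in the two groups.

Sections 2, 3 and 4 present these results in turn, and Section 5 discusses their scope. All proofs are in the Appendix.

### 1.1 Related Work

The guarantees in [6, 9] are the case $T=1$ of our definition. Dwork and Ilvento [5] showed that group fairness can fail under composition. We quantify this for the composition of a post-processor with itself, optimizing over the post-processor. Cotter et al. [4] discuss the drawbacks of stochastic classifiers and derandomize them by hashing. Small et al. [11] study the individual selection odds created by *EOdds* post-processing, and Tang and Zhang [12] study when *EOdds* is attainable. In ranking, Biega et al. [2] amortize attention over queries, and Singh et al. [10] study the limits of scoring for utility and fairness trade-offs. We know of no earlier rates for *EOdds* over repeated queries.

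Selection counts are binomial mixtures. Mixtures with $K$ components are identifiable from $2K-1$ trials [13]. Section 3 shows that, with two outcomes, the generic obstruction begins at $K$. Distributions on $[0,1]$ with $T$ equal moments are within $O(1/T)$ in Wasserstein distance (see [14]). This would give an $O(1/T)$ bound for exact fairness in Section 4, where we show that the true decay is exponential.

Our test polynomials are products of the kind Newman [8] used to approximate $|x|$. The elliptic constant is the one that arises in Zolotarev's problem (see [1]). The masses in our construction follow the discrete log-normal pattern known from the moment problem [7].

## 2 Equalized Odds over Repeated Queries

An item has a group $C\in\{A,B\}$, an outcome $Y\in\{0,1\}$ and a real score $S$, none of which changes between queries. In the presence of position bias, $Y$ stands for the top-position response $Y(1)$ of [9]. We write $\mathbb P_{c,y}$ and $\mathbb E_{c,y}$ for conditioning on $C=c,\ Y=y$. Except in Section 3, $S$ has no atoms under any $\mathbb P_{c,y}$.

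**Definition 2.1 (Selection rule).** A *rule* gives an item a selection rate $\varphi=\varphi_C(S,\xi)\in[0,1]$, where $\xi$ is an optional independent seed stored with the item. Given the item and its seed, the selection indicators $Z_1,Z_2,\dots$ are i.i.d. Bernoulli$(\varphi)$. A rule is *fresh* if it uses no seed. It is *monotone* if it is fresh and each $\varphi_c$ is nondecreasing in the score.

A randomized score $\bar s$ and a threshold $t$ define the fresh rule $\varphi_c(s)=\mathbb P(\bar s>t\mid S=s,C=c)$. We call the reranker monotone if this rule is monotone for every $t$. For such a reranker, reaching the top $k$ positions against independently redrawn competitors is also a monotone rule.

**Definition 2.2 (*EOdds* over $T$ queries).** Let $N=Z_1+\dots+Z_T$. A rule is *$(T,\epsilon)$-fair* if
$$
\big|\mathbb P_{A,y}(N\le k)-\mathbb P_{B,y}(N\le k)\big|\le\epsilon\quad\text{for all $k$ and both $y$.}
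$$

The *EOdds* condition of [9] is $(1,0)$-fairness at every threshold. A rule is $(T,0)$-fair exactly when, given either outcome, the first $T$ moments of $\varphi$ agree across groups.

The *advantage* of a rule in group $c$ is $\mathrm{Adv}_c=\mathbb E_{c,1}\varphi-\mathbb E_{c,0}\varphi$, its true positive rate minus its false positive rate. Our main object is
$$
V(T,\epsilon)=\sup\Big\{\max_c \mathrm{Adv}_c:\ \varphi\text{ is monotone and $(T,\epsilon)$-fair}\Big\}.
$$

### 2.1 A Trade-off for All Rules

The ROC curve of group $c$ is
$$
\Gamma_c=\big\{(\mathbb P_{c,0}(S>s),\ \mathbb P_{c,1}(S>s)):\ -\infty\le s\le\infty\big\}.
$$
For $a=(a_0,a_1)$, put $J(a)=a_1-a_0$ and $|a|=|a_0|+|a_1|$. If the curves are concave, mixtures of thresholds reach every point between the diagonal and the lower of the two curves [6]. Monotonicity then costs nothing for one query.

To measure departures from monotonicity, draw two independent items from group $c$, weighting the two outcomes equally. Let
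$$
R=\max_c\ \mathbb E\big[(\varphi-\varphi')_+\,1_{\{S<S'\}}\big].
$$
This is the long-run excess exposure of lower-scored items over higher-scored items of the same group. Monotone rules have $R=0$.

**Theorem 2.3.** *Let $J_0,\Lambda\ge0$ satisfy $\max\{J(a),J(b)\}\le J_0+\Lambda|a-b|$ for all $a\in\Gamma_A$ and $b\in\Gamma_B$. Then every $(T,\epsilon)$-fair rule satisfies*
$$
\max_c\mathrm{Adv}_c\le J_0+2\Lambda\big(\epsilon+T^{-1/2}\big)+(8\Lambda+4)\sqrt R .
$$

**Corollary 2.4.** $\displaystyle\lim_{T\to\infty}V(T,0)=\max\{J(a):a\in\Gamma_A\cap\Gamma_B\}$.

## 3 Binned Rerankers

Algorithm 2 of [9] need not be monotone, but it sees only which of $K\ge2$ bins contains the score. A *$K$-bin rule* is a fresh rule that depends only on the group and the bin. For such rules, a population is described by four probability vectors $\pi_{c,y}$ on the bins. "Almost every" refers to Lebesgue measure on this product of simplices.

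**Theorem 3.1.**

1. *For almost every population, every $(K,0)$-fair $K$-bin rule takes a single value on all groups and bins.*
2. *On a nonempty open set of populations, some $(K-1,0)$-fair $K$-bin rule has positive advantage.*

Part 1 applies to all thresholds at once. So for almost every population, a transition table that is exactly fair over $K$ queries at every threshold outputs a score independent of its input. This holds whichever objective is used to choose the table.

## 4 Monotone Rerankers

We now let the reranker read the score with unlimited precision.

**Assumption 1.**

1. *Separation:* $\Gamma_A$ and $\Gamma_B$ meet only at $(0,0)$ and $(1,1)$.
2. *Ordered slopes:* near each endpoint, $\Gamma_c$ is the graph of a continuously differentiable function. The slopes $\lambda_c^+$ at $(0,0)$ and $\lambda_c^-$ at $(1,1)$ satisfy
$$
0\le\lambda_A^-<\lambda_B^-<1<\lambda_B^+<\lambda_A^+<\infty .
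$$

The slopes are the likelihood ratios of the highest and lowest scores. The assumption describes a model that is more accurate on group $A$ throughout the score range. Define
$$
\chi=\frac{(\lambda_A^+-\lambda_B^+)(\lambda_B^--\lambda_A^-)}{(\lambda_A^+-\lambda_B^-)(\lambda_B^+-\lambda_A^-)}\in(0,1),
\qquad
\beta=\pi\,\frac{\mathcal K(\sqrt\chi)}{\mathcal K(\sqrt{1-\chi})},
\tag{1}
$$
where $\mathcal K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}\,d\theta$.

**Theorem 4.1.** *Under Assumption 1, for every $\delta\in(0,\beta)$ there is a constant $M$, depending only on $\delta$ and the two curves, such that for all $T\ge1$ and $\epsilon\in[0,1]$,*
$$
\frac1M\Big(\epsilon+\frac{e^{-(\beta+\delta)n_*}}{\sqrt T}\Big)
\ \le\ V(T,\epsilon)\ \le\
M\Big(\epsilon+\frac{e^{-(\beta-\delta)n_*}}{\sqrt T}\Big).
$$
*Here $n_*=\min\{T,\sqrt{2\ln(1/\epsilon)/\beta}\}$, with $n_*=T$ when $\epsilon=0$.*

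The rules that give the lower bound are fair in a stronger sense: the laws of $(Z_1,\dots,Z_T)$ are within $\epsilon$ in total variation. The theorem therefore holds for that notion of fairness too.

**Corollary 4.2.** *Under Assumption 1, the supremum of the within-group AUC over monotone rerankers that are $(T,0)$-fair at every threshold is $\frac12+e^{-\beta T+o(T)}$.*

### 4.1 Why the Extreme Scores Decide

Under separation, a nonconstant monotone rule cannot give the two groups the same conditional laws of $\varphi$. It can only hide the difference from the first few moments.

Our construction does so by giving ever smaller sets of extreme-scoring items ever more extreme selection rates. Matching one more moment widens the range of rates by a factor of about $e^{\beta}$. Rates must stay in $[0,1]$, so the differences among ordinary items shrink by the same factor. The upper bound shows that no monotone rule has a better exponent.

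### 4.2 An Example

Let $S$ be uniform on $[0,1]$ given $Y=0$. Given $Y=1$, let it have density $1+\kappa_c(2s-1)$, where $0<\kappa_B<\kappa_A\le1$. Then $\Gamma_c$ is the graph of $x+\kappa_cx(1-x)$, Assumption 1 holds, and $\sqrt\chi=(\kappa_A-\kappa_B)/(\kappa_A+\kappa_B)$. Evaluating (1) gives the following values.

| $\kappa_B/\kappa_A$ | 0.5 | 0.9 | 0.99 |
|---|---|---|---|
| $e^{-\beta}$ | 0.134 | 0.320 | 0.478 |

Even with a one percent difference in signal strength, the advantage under exact fairness eventually falls below $2^{-T}$.

## 5 Discussion

Under Assumption 1, three goals conflict as queries accumulate: an informative ranking, equalized odds for cumulative exposure, and long-run exposure that respects the score order within each group.

Any two of them can be met. In particular, one can run the algorithm of [9] once per item and store the result, or approximate this by hashing as in [4]. A stored draw is exactly fair for every $T$ and keeps the one-query accuracy. Theorem 2.3 gives its price. Under Assumption 1 we may take $J_0=0$, so $R$ is at least a constant times the squared advantage. Some items then lose the lottery permanently to lower-scored members of their own group.

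Our results have several limitations. They concern known population distributions and scores that stay fixed across queries. The constant $M$ comes from a compactness argument, so Theorem 4.1 gives no numerical bound at a particular $T$, although Theorem 2.3 does. Curves with equal or infinite endpoint slopes, such as those of Gaussian scores, are covered by Section 2, but we do not determine their rate. With more than two groups, our impossibility results apply to each pair that meets their hypotheses, while our constructions treat two groups only.

## A Appendix

For a rule $\varphi$ and $x\in\mathbb R$, put
$$
a(x)=\big(\mathbb P_{A,y}(\varphi>x)\big)_{y=0,1},\qquad b(x)=\big(\mathbb P_{B,y}(\varphi>x)\big)_{y=0,1},\qquad D=a-b.
$$
Then $\mathrm{Adv}_A=\int_0^1J(a(x))\,dx$, and likewise for $B$. For a monotone rule, $a(x)\in\Gamma_A$ and $b(x)\in\Gamma_B$. For every Lipschitz function $F$ on $[0,1]$,
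$$
\mathbb E_{A,y}F(\varphi)-\mathbb E_{B,y}F(\varphi)=\int_0^1F'(x)D_y(x)\,dx. \tag{2}
$$
For a $(T,\epsilon)$-fair rule and any function $G$, summation by parts gives
$$
\big|\mathbb E_{A,y}G(N)-\mathbb E_{B,y}G(N)\big|\le\epsilon\sum_{k=0}^{T-1}|G(k+1)-G(k)|. \tag{3}
$$

### A.1 Proofs for Sections 2 and 3

**Proof of Theorem 2.3.** The integral $\int_0^1|D_y|$ is the Wasserstein distance between the laws of $\varphi$ under $\mathbb P_{A,y}$ and $\mathbb P_{B,y}$. The corresponding laws of $N/T$ are within $\epsilon$ in this distance, and $\mathbb E_{c,y}|N/T-\varphi|\le1/(2\sqrt T)$. Hence
$$
\int_0^1|D|\le2(\epsilon+T^{-1/2}).
$$

Let $\nu=(\mathbb P_{A,0}+\mathbb P_{A,1})/2$ and $E_x=\{\varphi>x\}$. Choose $U_x=\{S>s_x\}$ with $\nu(U_x)=\nu(E_x)$, and let $\tilde a(x)\in\Gamma_A$ be its ROC point. Put $d_x=\nu(E_x\setminus U_x)=\nu(U_x\setminus E_x)$, so that $|a(x)-\tilde a(x)|\le4d_x$.

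If one item lies in $E_x\setminus U_x$ and a second lies in $U_x\setminus E_x$, then $S<S'$ and $\varphi>x\ge\varphi'$. Integrating over $x$ gives $\int_0^1d_x^2\,dx\le R$. Therefore $\int_0^1|a-\tilde a|\le4\sqrt R$. Define $\tilde b$ in the same way for group $B$. Since $J$ is 1-Lipschitz,
$$
\max_c\mathrm{Adv}_c\le4\sqrt R+J_0+\Lambda\int_0^1|\tilde a-\tilde b|\le4\sqrt R+J_0+\Lambda\big(2\epsilon+2T^{-1/2}+8\sqrt R\big).\qquad\square
$$

**Proof of Corollary 2.4.** Thresholding at a common point of the curves is $(T,0)$-fair for every $T$, which gives the lower bound.

Now let $J_0$ exceed the stated maximum. The pairs $(a,b)\in\Gamma_A\times\Gamma_B$ with $\max\{J(a),J(b)\}\ge J_0$ form a compact set on which $a\ne b$. So the hypothesis of Theorem 2.3 holds for some finite $\Lambda$, and $\limsup_TV(T,0)\le J_0$. $\square$

**Proof of Theorem 3.1.** *Part 1.* A nonconstant rule partitions the $2K$ group-bin pairs into $r$ classes with distinct values $z_1,\dots,z_r$, where $2\le r\le2K$. Fix the partition. Let $v_y\in\mathbb R^r$ list the $\pi_{A,y}$-mass minus the $\pi_{B,y}$-mass of each class. Fairness says that $v_0$ and $v_1$ lie in
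$$
\mathcal N=\Big\{v:\ \sum_iv(i)z_i^j=0\text{ for }0\le j\le K\Big\},\qquad\dim\mathcal N=\max\{0,r-K-1\}.
$$
This space is unchanged by an invertible affine map of the values. We may thus set $z_1=0$ and $z_2=1$, leaving $r-2$ real parameters.

Fix these parameters, and consider the affine map $(\pi_{A,y},\pi_{B,y})\mapsto v_y$ on the affine hull of the two simplices. There are two cases.

- Some class meets both groups. Then the image is the whole hyperplane $\sum_iv(i)=0$, in which $\mathcal N$ has codimension $\min\{r-1,K\}$.
- No class meets both groups. Then the image is the $(r-2)$-dimensional affine space on which the $A$-classes sum to $1$ and the $B$-classes sum to $-1$. Its intersection with $\mathcal N$ is empty or has dimension $\dim\mathcal N-1$, which is codimension $K$.

The two outcomes constrain disjoint sets of variables. So the populations for which these values are fair have codimension at least $2\min\{r-1,K\}$, which exceeds $r-2$. Letting the $r-2$ parameters vary gives a semialgebraic set of populations of positive codimension, hence a null set. There are finitely many partitions, so part 1 follows.

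*Part 2.* For $1\le i\le2K$, let $z_i=i/(2K+1)$ and $\omega_i=(-1)^i\binom{2K-1}{i-1}$. Then $\sum_i\omega_iQ(z_i)=0$ for every polynomial $Q$ of degree at most $2K-2$.

Label the bins of $A$ by the even indices and those of $B$ by the odd indices. Give bin $i$ the rate $z_i$, and let $\pi_{c,y}(i)$ be proportional to $|\omega_i|z_i^{y(K-1)}$. Taking $Q(z)=z^{y(K-1)+j}$ for $0\le j\le K-1$ shows that the two groups have the same normalizing constants and the same first $K-1$ moments. The likelihood ratio and the rate both increase strictly with $i$, so the advantage is positive.

Consider the Jacobian of these $2K-2$ moment equations with respect to the rates, with the population held fixed. A linear relation among its rows gives polynomials $Q_0,Q_1$ of degree at most $K-2$ such that $Q_0(z)+z^{K-1}Q_1(z)$ vanishes at all $2K$ points $z_i$. This forces $Q_0=Q_1=0$, so the Jacobian has full row rank. By the implicit function theorem, every nearby population has a nearby solution. Its rates remain in $(0,1)$ and its advantage remains positive. $\square$

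### A.2 Preliminaries for Theorem 4.1

Assumption 1 is in force from now on. Constants implied by $\lesssim$ and $\asymp$ may depend on the curves and on the auxiliary parameters $h,h_1,\rho'$, but on nothing else.

For $h>0$, define
$$
\Theta(h)=\prod_{j\ge0}\tanh^2\frac{(2j+1)h}{4}.
$$
This function is strictly increasing, with values in $(0,1)$. Put $\rho=\Theta(\beta)$.

We use two classical identities [3, Chapters 1–3]. For $0<q<1$, the complementary modulus $k'(q)=\prod_{j\ge0}\big(\frac{1-q^{2j+1}}{1+q^{2j+1}}\big)^4$ satisfies
$$
\ln\frac1q=\pi\frac{\mathcal K(k'(q))}{\mathcal K\big(\sqrt{1-k'(q)^2}\big)},\qquad k'(q^2)=\frac{2\sqrt{k'(q)}}{1+k'(q)}.
$$
The first identity and (1) give $k'(e^{-\beta})=\sqrt\chi$. Since $\rho^2=k'(e^{-\beta/2})$, the second gives
$$
\frac{2\rho}{1+\rho^2}=\sqrt\chi. \tag{4}
$$

**Coordinates.** Let $v_c^\pm=(1,\lambda_c^\pm)$ be the endpoint tangents. Define an invertible linear map $L=(f,g):\mathbb R^2\to\mathbb R^2$ by
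$$
Lv_A^+=(\rho,1),\qquad Lv_A^-=\sqrt\chi\ \frac{\lambda_B^+-\lambda_A^-}{\lambda_A^+-\lambda_B^+}\,(-1,-\rho).
$$
The vector $v_B^\pm$ is a positive multiple of $(\lambda_B^\pm-\lambda_A^-)v_A^++(\lambda_A^+-\lambda_B^\pm)v_A^-$. Writing $\propto$ for equality up to a positive factor, we get
$$
Lv_B^+\propto(\rho,1)+\sqrt\chi\,(-1,-\rho),\qquad Lv_B^-\propto\sqrt\chi\,(\rho,1)+(-1,-\rho).
$$
Substituting (4) yields
$$
Lv_A^+\propto(\rho,1),\quad Lv_B^+\propto(-\rho,1),\quad Lv_B^-\propto(-1,\rho),\quad Lv_A^-\propto(-1,-\rho). \tag{5}
$$

Let $\mathbf 1=(1,1)$. For $a\in\Gamma_A$ and $b\in\Gamma_B$, put
$$
m^+=|a|+|b|,\qquad m^-=|\mathbf 1-a|+|\mathbf 1-b|=4-m^+,\qquad m=\min\{m^+,m^-\}.
$$
Each of $|a-b|$, $J(a)$ and $J(b)$ is at most $m$.

**Lemma A.1.** *For every $\rho'\in(0,\rho)$ there are $\tau,\gamma>0$ such that*
$$
\begin{aligned}
f(a-b)-\rho'|g(a-b)|&\ge\gamma m^+\quad\text{if }m^+\le\tau,\\
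g(a-b)-\rho'|f(a-b)|&\ge\gamma m^-\quad\text{if }m^-\le\tau.
\end{aligned}
$$
*Moreover, $|a-b|\gtrsim m$ on all of $\Gamma_A\times\Gamma_B$.*

**Proof.** Near the origin, (5) gives $La=s(\rho,1)+o(s)$ and $Lb=s'(-\rho,1)+o(s')$, with $s\asymp|a|$ and $s'\asymp|b|$. So $f(a-b)=(\rho+o(1))(s+s')$ and $|g(a-b)|\le(1+o(1))(s+s')$. This proves the first inequality. The second follows in the same way from $a-b=(\mathbf 1-b)-(\mathbf 1-a)$.

The two inequalities imply $|a-b|\gtrsim m$ when $m\le\tau$. On the compact set where $m\ge\tau$, separation bounds $|a-b|$ away from zero. $\square$

In particular, Theorem 2.3 applies with $J_0=0$, and so
$$
V(T,\epsilon)\lesssim\epsilon+T^{-1/2}. \tag{6}
$$

**Lemma A.2.** *For $h>0$ and $d\ge1$, let $p(u)=p_{d,h}(u)=\prod_{k=1}^d\big(1+ue^{-h(k-1/2)}\big)$.*

1. *If $\rho'>\Theta(h)$, there is an integer $k_0$, independent of $d$, such that $|p(-u)|\le\rho'p(u)$ whenever $e^{hk_0}\le u\le e^{h(d-k_0)}$.*
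2. *For integers $0\le i\le d$, we have $(-1)^ip(-e^{hi})\ge\Theta(h)\,p(e^{hi})$ and $p(e^{hi})\asymp e^{hi^2/2}$.*
3. *On any bounded interval, $p$ is bounded uniformly in $d$.*

**Proof.** For $u=e^{hv}$,
$$
\frac{|p(-u)|}{p(u)}=\prod_{k=1}^d\Big|\tanh\frac{h(v-k+1/2)}2\Big|.
$$
For part 1, write $v=j-\frac12+\theta$, where $j$ is an integer and $0\le\theta<1$. Then $k_0\le j\le d-k_0$. For each $0\le i<k_0$, pair the factors $k=j-i$ and $k=j+1+i$. By log-concavity of $\tanh$ on $(0,\infty)$,
$$
\tanh\frac{h(i+\theta)}2\,\tanh\frac{h(i+1-\theta)}2\le\tanh^2\frac{(2i+1)h}4.
$$
All other factors are at most $1$. The product of these bounds tends to $\Theta(h)$ as $k_0\to\infty$.

For part 2, take $v=i$. The ratio is then a subproduct of $\Theta(h)$, and exactly $i$ factors of $p(-e^{hi})$ are negative. Extracting $e^{h(i-k+1/2)}$ from each factor of $p(e^{hi})$ with $k\le i$ gives $e^{hi^2/2}$. What remains lies between $1$ and $\prod_{j\ge0}(1+e^{-h(j+1/2)})^2$.

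Part 3 follows from $|p(u)|\le\exp\big(|u|\sum_{k\ge1}e^{-h(k-1/2)}\big)$. $\square$

### A.3 The Upper Bound

Fix a monotone rule. Let $\mu$ be the sum of the four conditional laws of $\varphi$, and let $x_0$ be a median of $\mu$. Write $m(x)$ for the value of $m$ at $(a(x),b(x))$. Then
$$
m(x)=m^+=\mu((x,\infty))\ \text{ for }x>x_0,\qquad m(x)=m^-=\mu((-\infty,x])\ \text{ for }x<x_0.
$$
Define the *spread* of the rule by
$$
\sigma(\varphi)=\int|x-x_0|\,d\mu(x)=\int m(x)\,dx.
$$
It does not depend on the choice of median, and $\max_c\mathrm{Adv}_c\le\sigma(\varphi)$.

**Lemma A.3.** *Let $0<h<\beta$. For all sufficiently large $n$, every monotone $(n,e^{-\beta n^2/2})$-fair rule has spread at most $e^{-hn}$.*

**Proof.** Suppose that, for infinitely many $n$, some such rule has spread $\sigma>e^{-hn}$. Rescale by setting
$$
D^{(n)}(u)=D(x_0+\sigma u),\qquad m_n(u)=m(x_0+\sigma u).
$$
Both functions vanish for $|u|>e^{hn}$. Also $\int m_n=1$, and $m_n$ is nonincreasing in $|u|$ on each half-line. Hence $m_n(u)\le1/|u|$.

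*Step 1: polynomial tests.* For $j<n$, the mean of $(\varphi-x_0)^{j+1}$ equals the mean of $\prod_{i\le j+1}(Z_i-x_0)$. Given $N$, all arrangements of the indicators are equally likely. So the conditional mean of this product is a function of $N$ alone, bounded by $1$ in absolute value. By (2) and (3), every polynomial $Q(u)=\sum_jQ_ju^j$ of degree less than $n$ satisfies
$$
\Big|\int Q\,D^{(n)}_y\Big|\le2n\,e^{hn-\beta n^2/2}\sum_j|Q_j|e^{hnj}. \tag{7}
$$

*Step 2: control of the tails.* Choose $h_1\in(h,\beta)$ and $\rho'\in(\Theta(h_1),\rho)$. Take $\tau,\gamma$ from Lemma A.1, and take $k_0$ from Lemma A.2 applied to $h_1$. Set
$$
d=\lceil hn/h_1\rceil+k_0,\qquad p=p_{d,h_1},\qquad U=\max\{1/\tau,\ e^{h_1k_0}\},
$$
and define
$$
I_n(u)=p(u)\,f(D^{(n)}(u))+p(-u)\,g(D^{(n)}(u)).
$$

For $U\le|u|\le e^{hn}$, we have $m_n(u)\le\tau$ and $|p(-|u|)|\le\rho'p(|u|)$. Lemma A.1 then gives
$$
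I_n(u)\ge\gamma\,p(|u|)\,m_n(u)\ge\gamma\,m_n(u).
$$
For $|u|\le U$, part 3 of Lemma A.2 gives $|I_n(u)|\lesssim m_n(u)$.

Fix an integer $r\ge0$. For large $n$, the polynomials $Q(u)=u^{2r}p(\pm u)$ have degree $d+2r<n$. They also satisfy
$$
\sum_j|Q_j|e^{hnj}\le e^{2rhn}p(e^{h_1d})\lesssim e^{2rhn+h_1n^2/2}.
$$
Since $h_1<\beta$, inequality (7) shows that $\int u^{2r}I_n\to0$. Combining this with the two bounds on $I_n$ gives
$$
\limsup_n\int u^{2r}m_n(u)\,du\lesssim U^{2r}, \tag{8}
$$
with a constant independent of $r$.

*Step 3: passage to the limit.* The coordinates of $a(x_0+\sigma u)$ and $b(x_0+\sigma u)$ are bounded monotone functions of $u$. By Helly's selection theorem, they converge pointwise along a subsequence. Let $D^{(\infty)}$ and $m_\infty$ be the resulting limits of $D^{(n)}$ and $m_n$.

We have $|D^{(n)}|\le m_n\le2$. Bounded convergence on compact intervals, together with the tail bounds (8), shows that integrals against each fixed polynomial converge. Using (7) and (8), we obtain
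$$
\int m_\infty=1,\qquad\int u^jD^{(\infty)}=0\ \text{ for all }j,\qquad\int u^{2r}m_\infty\lesssim U^{2r}\ \text{ for all }r.
$$
The last bound forces $m_\infty$, and hence $D^{(\infty)}$, to vanish almost everywhere outside $[-U,U]$. The Weierstrass approximation theorem then gives $D^{(\infty)}=0$ almost everywhere. But $|D^{(\infty)}|\gtrsim m_\infty$ by Lemma A.1, which contradicts $\int m_\infty=1$. $\square$

**Proof of the upper bound in Theorem 4.1.** Let $h=\beta-\delta/2$ and $n=\lfloor n_*\rfloor$. Then $n\le T$ and $\epsilon\le e^{-\beta n^2/2}$. By (6), we may assume that $n$ exceeds any given constant. Let $\varphi$ be monotone and $(T,\epsilon)$-fair.

*Step 1: amplification.* Let $\ell=\lfloor T/n\rfloor\ge T/(2n)$. Let $G(k)$ be $\frac12+(k-\ell x_0)/(10\sqrt\ell)$ clipped to $[0,1]$, and put $\psi(x)=\mathbb E\,G(\mathrm{Bin}(\ell,x))$. Then
$$
\psi'(x)=\ell\,\mathbb E[G(H+1)-G(H)]\ge0,\qquad H\sim\mathrm{Bin}(\ell-1,x).
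$$
Suppose $|x-x_0|\le\ell^{-1/2}$. By Chebyshev's inequality, with probability at least $3/4$ both $H$ and $H+1$ lie within $4\sqrt\ell$ of $\ell x_0$, where $G$ is not clipped. So $\psi'(x)\ge\sqrt\ell/14$. It follows that, for all $x\in[0,1]$,
$$
|\psi(x)-\psi(x_0)|\ge\frac{\sqrt\ell}{14}\min\{|x-x_0|,T^{-1/2}\}. \tag{9}
$$

The monotone rule $\psi\circ\varphi$ is $(n,\epsilon)$-fair. To see this, form $n$ disjoint blocks of $\ell$ queries. Accept each block independently with probability $G(\text{its selection count})$. Given $\varphi$, the number $N'$ of accepted blocks is $\mathrm{Bin}(n,\psi(\varphi))$.

Given $N=j$, the selected queries form a uniformly random $j$-subset, and these subsets can be coupled to increase with $j$. Hence $\mathbb P(N'>k\mid N=j)$ is nondecreasing in $j$ and does not depend on $(c,y)$. Applying (3) to this function of $j$ proves the claim.

Since $\psi(x_0)$ is a median for the new rule, Lemma A.3 and (9) give
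$$
\sigma_0:=\int\min\{|x-x_0|,T^{-1/2}\}\,d\mu(x)\le20\sqrt{n/T}\,e^{-hn}. \tag{10}
$$

*Step 2: removing the truncation.* Take $\tau,\gamma$ from Lemma A.1 with $\rho'=\rho/2$. For large $n$, (10) gives $\sigma_0<\tau T^{-1/2}$. Also $\sigma_0\ge m(x)\min\{|x-x_0|,T^{-1/2}\}$ for every $x$. Therefore the set $\{x:m(x)>\tau\}$ has length at most $2\sigma_0/\tau$.

Let $F(x)=\mathbb E(\mathrm{Bin}(T,x)/T-x_0)_+$. Both $F(x)$ and $(x-x_0)_+$ are nondecreasing and 1-Lipschitz, so their difference is 1-Lipschitz. This difference takes values in $[0,T^{-1/2}]$. It thus differs from its value at $x_0$ by at most $\min\{|x-x_0|,T^{-1/2}\}$.

Applying (2) and (3) to $(N/T-x_0)_+$ and to $N/T$ now gives
$$
\Big|\int_{x_0}^1D_y\Big|\le\epsilon+\sigma_0,\qquad\Big|\int_0^{x_0}D_y\Big|\le2\epsilon+\sigma_0.
$$
Outside $\{m>\tau\}$, Lemma A.1 gives $f(D)\ge\gamma m$ to the right of $x_0$ and $g(D)\ge\gamma m$ to the left. On $\{m>\tau\}$, all these functions are bounded. Integrating yields $\sigma(\varphi)\lesssim\epsilon+\sigma_0$. The result follows from (10), because $\sqrt n\,e^{-hn}\lesssim e^{-(\beta-\delta)n_*}$. $\square$

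### A.4 The Construction

**Proof of the lower bound in Theorem 4.1.** It suffices to attain each of the two terms separately.

For the term $\epsilon$, always select a top score interval in each group, and never select anything else. Choose the intervals so that their ROC points have norm a small constant times $\epsilon$. The laws of the selection indicators are then within $\epsilon$ in total variation. Both advantages are $\gtrsim\epsilon$, because $\lambda_c^+>1$.

For the other term, let $h=\beta+\delta$ and $\Theta=\Theta(h)>\rho$. Fix an integer $n\ge1$.

*Step 1: signed masses with vanishing moments.* Put
$$
u_i=e^{hi}\ \ (0\le i\le n),\qquad p=p_{n,h},\qquad W(z)=\prod_{i=0}^n(1-z^2/u_i^2).
$$
For each root $z=\pm u_i$ of $W$, define $\Delta(z)\in\mathbb R^2$ by
$$
L\Delta(z)=-\frac{\eta}{W'(z)}\big(p(-z),\,p(z)\big).
$$
Here $\eta>0$ is a small constant, chosen in Step 2 independently of $n$.

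Lagrange interpolation gives $\sum_zQ(z)/W'(z)=0$ whenever $\deg Q\le2n$. Hence
$$
\sum_zz^j\Delta(z)=0\qquad(0\le j\le n). \tag{11}
$$
The derivative $W'(u_i)=-2e^{-hi}\prod_{j\ne i}(1-e^{2h(i-j)})$ has sign $(-1)^{i+1}$ and magnitude $\asymp e^{hi^2}$. Also $W'(-u_i)=-W'(u_i)$. Part 2 of Lemma A.2 therefore gives
$$
\begin{gathered}
f(\Delta(u_i))\ge\Theta\,|g(\Delta(u_i))|,\qquad -g(\Delta(-u_i))\ge\Theta\,|f(\Delta(-u_i))|,\\
|\Delta(\pm u_i)|\asymp\eta\,e^{-hi^2/2}.
\end{gathered}\tag{12}
$$

*Step 2: realizing the masses by score intervals.* By (5), near the origin each curve can be parametrized by $g$. On sufficiently short initial arcs, the slope $df/dg$ lies in $[\rho/2,\Theta]$ for $\Gamma_A$ and in $[-\Theta,-\rho/2]$ for $\Gamma_B$.

Let $\Delta$ be a small vector with $f(\Delta)\ge\Theta|g(\Delta)|$. Starting from points on these arcs, advance along $\Gamma_A$ and $\Gamma_B$ by $g$-increments $s,s'\ge0$ with $s-s'=g(\Delta)$. The $f$-coordinate of the difference of the two increments is continuous in $s+s'$, and lies between $\frac\rho2(s+s')$ and $\Theta(s+s')$.

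This coordinate is at most $f(\Delta)$ when $s+s'=|g(\Delta)|$, and at least $f(\Delta)$ when $s+s'=2f(\Delta)/\rho$. So some intermediate choice makes the difference of the increments exactly $\Delta$. The two increments then have total norm $\asymp|\Delta|$.

Starting from the origin, apply this to $\Delta(u_n),\dots,\Delta(u_0)$ in turn. In each group we obtain consecutive score intervals, descending from the top. Give them the labels $X=u_n,\dots,u_0$.

At the other endpoint, use the curves $\mathbf 1-\Gamma_c$ and replace $(f,g)$ by $(-g,-f)$. By (5) and (12), the same argument gives intervals ascending from the bottom, labelled $X=-u_n,\dots,-u_0$.

By (12), the total length used is $\lesssim\eta$, uniformly in $n$. For small $\eta$, all steps therefore stay within the short arcs, and the top and bottom intervals are disjoint. Label all remaining scores $X=0$. Then $X$ is nondecreasing in the score in each group, and
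$$
\mathbb P_{A,y}(X=z)-\mathbb P_{B,y}(X=z)=\Delta_y(z)
$$
at each root $z$. By (11), the first $n$ moments of $X$ agree across groups, given either outcome.

*Step 3: the advantage.* Define the monotone rule
$$
\varphi=\frac12\Big(1+\frac{X}{u_n\sqrt T}\Big)\in[0,1].
$$
Because $\lambda_c^-<1<\lambda_c^+$, we may take the arcs short enough that the ROC slope is below $1$ on the bottom arcs and above a constant greater than $1$ on the top arcs. Every label then contributes nonnegatively to $\mathbb E_{c,1}X-\mathbb E_{c,0}X$.

The label $u_0=1$ contributes $\gtrsim\eta$ to the sum of these differences over the two groups. First moments agree, so the two advantages are equal. Since $\eta$ is now fixed,
$$
\mathrm{Adv}_A=\mathrm{Adv}_B\gtrsim e^{-hn}/\sqrt T. \tag{13}
$$

*Step 4: fairness.* For $j>n$, (12) and Step 2 give
$$
\mathbb E_{c,y}|X/u_n|^j\le\mathbb E_{c,y}|X/u_n|^n\lesssim\sum_{i=0}^ne^{-hi^2/2-hn(n-i)}=e^{-hn^2/2}\sum_{i=0}^ne^{-h(n-i)^2/2}\lesssim e^{-hn^2/2}.
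$$
Let $\zeta_t=2Z_t-1$. With respect to the uniform law on $\{-1,1\}^T$, the vector $\zeta$ has density
$$
\sum_{I\subseteq\{1,\dots,T\}}T^{-|I|/2}\,\mathbb E_{c,y}\big[(X/u_n)^{|I|}\big]\prod_{t\in I}\zeta_t .
$$
The terms with $|I|\le n$ agree across groups. In particular, the rule is exactly fair if $n\ge T$.

In general, by orthogonality, the squared $L^2$ distance between the two groups' densities is
$$
\lesssim e^{-hn^2}\sum_{j>n}\binom TjT^{-j}\le e^{-hn^2}\sum_{j>n}\frac1{j!}.
$$
So there is a constant $n_0$ such that, for $n\ge n_0$, the total variation distance is at most $e^{-hn^2/2}$.

Finally take $n=\max\{n_0,\lceil n_*\rceil\}$. Either $n\ge T$ or $e^{-hn^2/2}\le\epsilon$, so the rule is $(T,\epsilon)$-fair. Inequality (13) gives the required bound. $\square$

**Proof of Corollary 4.2.** For a reranker as in the statement, every threshold has advantage at most $V(T,0)$. Its ROC curve thus lies at most $V(T,0)$ above the diagonal, and its AUC is at most $\frac12+V(T,0)$.

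Conversely, the selection indicator of a monotone $(T,0)$-fair rule is a two-valued score that is $(T,0)$-fair at every threshold. With ties broken at random, its AUC is $\frac12+\frac12\mathrm{Adv}_c$. The result follows from Theorem 4.1 with $\epsilon=0$, since $\delta$ is arbitrary. $\square$
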